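# WHEN DIFFERENT PRIORS SUFFICE FOR LEARNING SEVERAL CLASSES WITHOUT A TEACHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fralick's multiple-hypothesis machine learns several classes from unclassified observations by keeping one distribution for each class in place of the joint posterior. He noted that equally likely classes must be given different priors. We ask whether this is also sufficient, and what the machine then learns.

We treat a finite list of candidate densities, independent identically distributed observations, and strictly positive priors. Two conditions are imposed. The log-likelihood ratios must have an exponential moment and a joint density which is positive near the origin, and changing the candidate of one class must always change the expected log-likelihood. If equiprobable classes have different priors, the machine then converges with probability one, at an exponential rate, to an assignment of candidates which no single change improves. Every such assignment occurs with positive probability, up to relabeling of equiprobable classes.

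The results are applied to classes consisting of distinct, sufficiently strong signals from an affinely independent list, in white gaussian noise. Under the same conditions, the machine is certain to learn the true mixture exactly when the classes are equally likely and the priors are pairwise different.

## I. INTRODUCTION

### A. THE MULTIPLE-CLASS PROBLEM

Suppose that each of $M$ classes has one of $Q$ known densities, and that no observation is labeled. The posterior distribution is a table with $Q^M$ entries. Fralick [Ref. 1, Eq. (2.33)] proposed a machine with $M$ branches, each of which stores a distribution for one class, so that $MQ$ entries suffice.

This machine is not the Bayes system, because unclassified data make the class parameters dependent [Ref. 2]. After each observation it replaces the posterior by the product of its marginals. The convergence arguments of Ref. 1 concern an exact posterior and do not apply to it.

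### B. THE QUESTION

Fralick remarked that equally likely classes with identical priors give identical branches forever. It is natural to ask whether an arbitrarily small difference between the priors removes the difficulty.

Two things might go wrong. All branches receive the same input, and common noise can drive similar units together, as it does in some neural networks [Ref. 3]. Also, the machine has no decreasing gain, so it might wander or cycle among assignments indefinitely.

### C. RELATED WORK

In present terminology the machine is a fully factorized assumed-density filter [Ref. 4]. Hjort and Titterington [Ref. 5] study related filters for mixtures, mainly with one unknown parameter. For online EM with decreasing gain, Cappé and Moulines [Ref. 6] prove convergence to the set of stationary points. Even well-separated, equally weighted gaussian mixtures have bad local maxima [Ref. 7]. Balanov and Bendory [Ref. 8] recently proved that distinct initial means suffice for univariate gaussian EM with free weights. Their theorem concerns the population iteration, which has no sampling noise.

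If the same observation is supplied at every step, the machine performs the iteration of Baum and Eagon [Ref. 9], also known as linear multiplicative weights. Convergence of this deterministic iteration to equilibria is established in Refs. 10 and 11. In genetics, Novak and Barton [Ref. 12] show that constant selection eliminates variation at linkage equilibrium, whereas periodic selection can maintain variation. For exponential weights with random play and constant gain, D'Andrea, Gensbittel, and Renault [Ref. 13] prove almost sure convergence in strong coordination games. We know of no earlier almost sure convergence theorem for Fralick's recursion with more than one unknown class.

Our methods draw on invasion rates and occupation measures from stochastic ecology [Ref. 14], the projective method of Furstenberg and Kifer [Ref. 15], and the maximal-rank argument of discrete-time control theory [Ref. 16].

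### D. ORGANIZATION, APPROACH, AND SIGNIFICANT RESULTS

Chapter II defines the machine and the two conditions, (A) and (B), under which we study it. It also derives a determinant identity which shows that nearly identical branches repel one another in volume.

Chapter III determines all possible limits under these conditions. The class probabilities are arbitrary, and the data need not come from the model. The appendices contain the main proofs. Their principal tasks are to convert repulsion in volume into repulsion of the actual branches and to exclude cycles among assignments.

## II. DESCRIPTION OF THE LEARNING SYSTEM

### A. THE LEARNING PROBLEM MODEL

The classes have known probabilities $w_1,\dots,w_M>0$, with sum one. The candidate densities are $f_1,\dots,f_Q$, where $Q\ge2$. The observations are independent copies of $X$ and enter the machine through the *input*
$$L=(f_1(X),\dots,f_Q(X)),$$
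whose coordinates are assumed positive. Put $\kappa=\max_aL_a/\min_aL_a$.

We write $e_a$ for a unit vector and $\mathbf 1$ for the vector of ones. Products, quotients, and exponentials of vectors are taken coordinatewise. A prime denotes the value after one step.

Branch $i$ stores a probability vector $\mu_i$. The *state* is $\xi=(\mu_1,\dots,\mu_M)$, and $\pi=\pi(\xi)=\sum_iw_i\mu_i$. Fralick's recursion is
$$\mu'_{ia}=\mu_{ia}D_{ia},\qquad D_{ia}=\frac{\langle\pi+w_i(e_a-\mu_i),L\rangle}{\langle\pi,L\rangle}.\tag{2.1}$$
It preserves the support of each branch, and $\kappa^{-1}\le D_{ia}\le\kappa$. The state after $n$ observations is $\xi_n$.

A *vertex* $\mathbf a=(a_1,\dots,a_M)$ is the state with $\mu_i=e_{a_i}$. A *relabeling* permutes branches of equal weight $w_i$. Let $\mathbf a^{i\to b}$ be $\mathbf a$ with $a_i$ replaced by $b$, and define
$$V(\mathbf a)=E\log\frac{\langle\pi(\mathbf a),L\rangle}{L_Q},\qquad \lambda_{ib}(\mathbf a)=V(\mathbf a^{i\to b})-V(\mathbf a).\tag{2.2}$$
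The vertex is *stable* if $\lambda_{ib}(\mathbf a)<0$ for all $i$ and all $b\ne a_i$.

Our conditions are the following.

**(A)** The vector $(\log(L_a/L_Q))_{a<Q}$ has a density on $\mathbb R^{Q-1}$ which is positive near the origin, and $E\kappa^\alpha<\infty$ for some $\alpha>0$.

**(B)** There are no ties: $\lambda_{ib}(\mathbf a)\ne0$ whenever $b\ne a_i$.

Some condition like (B) is needed even for $M=1$. In that case the log-odds of two tied candidates form a recurrent random walk.

The priors, which make up $\xi_0$, are *admissible* if they are strictly positive and no two branches of equal weight have the same prior.

### B. EXAMPLE

Let $M=Q=2$ and $w_1=w_2=1/2$. Write $p=\mu_{11}$, $q=\mu_{21}$, and $\hat f=(f_1+f_2)/2$. Equation (2.1) gives
$$p'-q'=(p-q)\frac{\hat f(X)}{\langle\pi,L\rangle}.$$
Hence, on every sequence, the cumulative logarithmic prediction loss of the machine exceeds that of $\hat f$ by at most $\log(1/|p_0-q_0|)$.

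### C. THE DIFFERENCE BETWEEN TWO BRANCHES

Fix $i\ne j$ with $w_i=w_j=w$, and two candidates $a\ne b$. Put
$$d=\mu_i-\mu_j,\qquad \zeta=\log\frac{\mu_{ia}\mu_{jb}}{\mu_{ib}\mu_{ja}},\qquad s=\frac{wL}{\langle\pi,L\rangle}.$$
With $r_i=\langle\mu_i,s\rangle$ and $r_j=\langle\mu_j,s\rangle$, we have $D_{ic}=1+s_c-r_i$ and $r_i+r_j\le1$. Let a bar denote the average over the two branches. Then
$$d'=\bar Dd-\langle d,s\rangle\bar\mu,\qquad \zeta'=\zeta+\beta\langle d,s\rangle,\tag{2.3}$$
where
$$\beta=\int_0^1\left[\frac1{tD_{ib}+(1-t)D_{jb}}-\frac1{tD_{ia}+(1-t)D_{ja}}\right]dt.$$
Note that $|\beta|\le\kappa$, and that $\beta\neq0$ when $L_a\ne L_b$.

We regard (2.3) as a linear map of $v=(d,\zeta)$, where $d$ is any vector with sum zero. Its coefficients are continuous on the whole state space. Write $\|d\|=\sum_c|d_c|$ and $|v|=\|d\|+|\zeta|$.

We have $\bar D\ge1/2$ and $\langle\bar\mu,\bar D\rangle=1$, so $\sum_c\bar\mu_c/\bar D_c\ge1$. Summing the coordinates of $d=(d'+\langle d,s\rangle\bar\mu)/\bar D$ gives
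$$|\langle d,s\rangle|\sum_c\frac{\bar\mu_c}{\bar D_c}\le2\|d'\|,\qquad\text{and hence}\qquad\|d\|\le4\|d'\|.\tag{2.4}$$
Thus the linear map is invertible, and different branches remain different.

For the actual difference of two branches, $\|d'\|\le1/4$ implies $|r_i-r_j|\le1/2$. Then $|\beta|\le4$ and $|v|\le12|v'|$. Consequently, in all cases,
$$Y'\ge Y/12,\qquad\text{where } Y=\min(|v|,1).\tag{2.5}$$

Now suppose that $\mu_i=\mu_j=\mu$, with support $F$. On $\mathbb R^F$ the matrix $\operatorname{diag}(D)-\mu s^{T}$ has left eigenvector $\mathbf 1$, with eigenvalue $1-r_i$. Its determinant is
$$\prod_FD_c\,\Big(1-\sum_F\frac{\mu_cs_c}{D_c}\Big)=(1-r_i)\prod_FD_c\,\sum_F\frac{\mu_c}{D_c}.$$
On the vectors with sum zero supported in $F$, the map $d\mapsto d'$ therefore has determinant
$$\prod_{c\in F}\frac{\mu'_c}{\mu_c}\cdot\sum_{c\in F}\frac{\mu_c}{D_c}.\tag{2.6}$$
The first factor telescopes in time. By Jensen's inequality the second exceeds one unless $L$ is constant on $F$.

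### D. SUMMARY OF CHAPTER II

The difference between equiprobable branches obeys an exact linear recursion. Where the branches coincide and are undecided, this recursion expands volume, apart from a telescoping factor.

## III. CONVERGENCE OF THE LEARNING SYSTEM

### A. THE POSSIBLE LIMITS

**Theorem 1.** *Assume (A) and (B), and let the priors be admissible. With probability one the state converges to a stable vertex $\mathbf a$, which may be random, and*
$$\lim_{n\to\infty}\frac1n\log\mu_{ib,n}=\lambda_{ib}(\mathbf a)<0\qquad(b\ne a_i).$$

**Theorem 2.** *Under the same assumptions, every stable vertex has a relabeling which is the limit with positive probability.*

Theorem 2 is proved in Appendix B, and Theorem 1 in Appendix D. Together they show that, up to relabeling, the set of possible limits is the same for all admissible priors.

### B. LEARNING THE TRUE MIXTURE

Suppose now that $X$ has density $\sum_iw_if_{\hat a_i}$, where $\hat a_1,\dots,\hat a_M$ are distinct. We say that the machine *learns* if it converges to a relabeling of $\hat{\mathbf a}$.

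**Theorem 3.** *In this setting assume (A), (B), and strictly positive priors. The machine learns with probability one if and only if the priors are admissible and every stable vertex is a relabeling of $\hat{\mathbf a}$.*

*Proof.* If the priors are not admissible, two branches remain identical and cannot converge to distinct candidates. If they are admissible, apply Theorems 1 and 2. ∎

### C. EXAMPLE: SIGNALS IN GAUSSIAN NOISE

Let $f_a$ be normal with mean $\sqrt R\,S_a$ and identity covariance, where $S_1,\dots,S_Q$ are affinely independent. Let the data be as in Sec. B. The log-likelihood ratios have a nondegenerate normal mixture distribution, so (A) holds.

**Theorem 4.** *There is an $R_0$, depending on the signals and class probabilities, with the following property. Suppose that $R>R_0$, that (B) holds, and that the priors are strictly positive. Then the machine learns with probability one if and only if all classes are equally likely and the priors are pairwise different.*

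*For unequal class probabilities and admissible priors, it finds the correct set of signals with probability one, but with positive probability it attaches the wrong class probabilities to them.*

*Proof.* Apart from a term independent of $\mathbf a$,
$$V(\mathbf a)=-\tfrac R2J(\mathbf a)+O(1+\sqrt R),\qquad J(\mathbf a)=\sum_jw_j\min_i|S_{\hat a_j}-S_{a_i}|^2.$$
If $J(\mathbf a)=0$, then $\mathbf a$ is a permutation of $\hat{\mathbf a}$, and any single change increases $J$.

If $J(\mathbf a)>0$, some true signal $\hat a_j$ is missing. Assign each true signal to one nearest branch. If a branch receives none, move it to $\hat a_j$. Otherwise each branch receives exactly one, and we move to $\hat a_j$ the branch which received it. Either move decreases $J$.

For large $R$ the stable vertices are therefore the $M!$ permutations of $\hat{\mathbf a}$. These are all relabelings exactly when the weights are equal. Theorems 1–3 complete the proof. ∎

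For fixed $R$, condition (B) holds for almost every signal set, provided that no $w_i/2$ is a combination of the weights with coefficients $0,\pm1$. This proviso holds for equal weights and for almost all weights.

To see this, note that each $\lambda_{ib}(\mathbf a)$ is analytic in the positive definite Gram matrix of the vectors $\sqrt R(S_c-S_Q)$, $c<Q$. It suffices to show that it is not identically zero. A second-order expansion as $R\to0$ gives, apart from a common term,
$$V(\mathbf a)=-\tfrac R2\Big|\sum_c\big(\pi_c(\mathbf a)-\pi_c(\hat{\mathbf a})\big)S_c\Big|^2+o(R).\tag{3.1}$$
An identical tie would thus make $\pi(\hat{\mathbf a})$ the midpoint of $\pi(\mathbf a)$ and $\pi(\mathbf a^{i\to b})$. This gives $w_i/2=\pi_b(\hat{\mathbf a})-\pi_b(\mathbf a)$, which was excluded.

Strong signals are needed in Theorem 4. Take two equally likely classes and four signals near the corners of a square, with the true pair on a diagonal. By (3.1), the other diagonal is stable for small $R$.

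### D. SUMMARY OF CHAPTER III

Under (A) and (B), admissible priors guarantee convergence. Whether the limit must be correct is decided by the signs of the finitely many numbers $\lambda_{ib}(\mathbf a)$.

## IV. SUMMARY OF RESULTS AND SUGGESTIONS FOR FUTURE WORK

### A. RESULTS

1. Under (A) and (B), Fralick's requirement of different priors, taken strictly positive, suffices for almost sure convergence.
2. The possible limits are then the stable vertices, up to relabeling.
3. In the setting of Theorem 4, equal class probabilities, which Fralick singled out as troublesome, are the only ones for which success can be certain.

### B. PROBLEMS FOR ADDITIONAL RESEARCH

1. Condition (B) excludes some symmetric models, such as three or more orthogonal signals of equal energy with equal class probabilities. Condition (A) excludes fine grids of gaussian signals in a space of low dimension. We have not settled these cases.
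2. The exponential rate is asymptotic. We have no bound on the time which precedes it.

## APPENDIX A. BEHAVIOR NEAR A VERTEX

Conditions (A) and (B) are assumed in all appendices.

Fix a vertex $\mathbf a$. Put $\phi=\max_i(1-\mu_{ia_i})$ and $U_{\mathbf a}=\{\phi<\epsilon\}$, where $\epsilon<1/4$ is small. Start in the closure $\bar U_{\mathbf a}$, and let $\sigma$ be the first $n\ge1$ with $\xi_n\notin U_{\mathbf a}$. The letters $C$ and $\gamma$ denote positive constants independent of small $\epsilon$.

Call $\mu_{ib}$, $b\ne a_i$, a *minor coordinate*. Let $D^0_{ib}$ be its multiplier (2.1) evaluated at $\mathbf a$. Then
$$E\log D^0_{ib}=\lambda_{ib},\qquad|\log D_{ib}-\log D^0_{ib}|\le2\kappa\phi.\tag{A.1}$$
Choose $0<\theta<\min(1,\alpha/6)$ sufficiently small. By differentiation at $\theta=0$ and dominated convergence, there is a $\rho<1$ such that, at every vertex and throughout $\bar U_{\mathbf a}$ for small $\epsilon$,
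$$ED_{ib}^\theta\le\rho\ \text{ if }\lambda_{ib}<0,\qquad ED_{ic}^{-\theta}\le\rho\ \text{ if }\lambda_{ic}>0,\tag{A.2}$$
$$E(D^0_{ib}/D^0_{ic})^\theta\le1\ \text{ if }\lambda_{ib}<0<\lambda_{ic}.\tag{A.3}$$

**Lemma 1.**

*(i) For each $p>0$, $E\sum_{n<\sigma}\phi_n^p\le C_p\epsilon^p$.*

*(ii) Almost surely on $\{\sigma=\infty\}$, each nonzero minor coordinate satisfies $n^{-1}\log\mu_{ib,n}\to\lambda_{ib}$, and this limit is negative.*

*(iii) If every nonzero minor coordinate has $\lambda_{ib}<0$, then $P(\sigma<\infty)\le C(\phi_0/\epsilon)^\theta$.*

*Proof.* Suppose that a minor coordinate lies in $[t/e,t]$. By (A.2) and Markov's inequality, the probability that it lies there $m$ steps later, before $\sigma$, is at most $e^\theta\rho^m$. Its expected number of visits is thus bounded. Summing over $t=\epsilon e^{-l}$ proves (i).

Since $\theta<1$, (i) implies
$$E\Big(\sum_{n<\sigma}\kappa_{n+1}\phi_n\Big)^\theta\le C.\tag{A.4}$$
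The limit in (ii) now follows from (A.1) and the strong law. It is negative because $\mu_{ib}\le1$ and (B) holds.

In (iii), the sum of the $\theta$th powers of the minor coordinates is a supermartingale up to $\sigma$. It is at least $(\epsilon/Q)^\theta$ on exit. ∎

The *type* of a minor coordinate is $(w_i,a_i,b)$. It determines $D^0_{ib}$ and $\lambda_{ib}$. Let $\mathcal E_{\mathbf a}$ be the compact set of states outside $U_{\mathbf a}$ in which $\mu_{ia_i}\ge\gamma_0$ for all $i$, and all nonzero minor coordinates have a single type, with $\lambda>0$.

**Lemma 2.** *Suppose that $\mathbf a$ is not stable. For a suitable $\gamma_0>0$ and every open $O\supset\mathcal E_{\mathbf a}$, we have $\liminf P_\xi(\xi_\sigma\in O)\ge1/2$ as $\xi\to\mathbf a$ through strictly positive states.*

*Proof.* By Lemma 1(ii), $\sigma$ is finite. Exit at time $n+1$ requires $\kappa_{n+1}\ge\epsilon/\phi_n$. Since $E\kappa^{2\theta}<\infty$,
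$$P(\kappa_\sigma\ge K)\le CK^{-\theta}E\sum_{n<\sigma}(\phi_n/\epsilon)^\theta\le CK^{-\theta}.$$
Choose $K$ to make this at most $1/2$, and put $\gamma_0=1/(2K)$. The lower bounds in the definition of $\mathcal E_{\mathbf a}$ then hold on exit with probability at least $1/2$.

Let $x_n$ be the largest coordinate of a given type, and let $W_n$ be the random walk with increments $\log D^0$ for that type. By (A.1) and (A.4), $\log x_\sigma-\log x_0-W_\sigma$ is bounded in probability as $\xi\to\mathbf a$. If $\lambda<0$, it follows that $x_\sigma\to0$ in probability.

It remains to show that two types with positive drifts cannot both stay away from zero. Mark the second type by a tilde. Since coordinates are at most one, it suffices to prove, for each fixed $B$, that
$$P\big(|W_n+\log x_0|\le B\text{ and }|\tilde W_n+\log\tilde x_0|\le B\text{ for some }n\big)\to0.\tag{A.5}$$

The two multipliers are ratios formed from three pairwise nonproportional linear forms in $L$. The logarithms of these forms are linearly independent modulo constants. By (A), the increments of $(W,\tilde W)$ are therefore not supported on a line. For any such planar walk, the probability of lying at time $n$ in a square of fixed size is $O(1/n)$, uniformly in the position of the square [Ref. 17].

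Put $H=-\log x_0\to\infty$. By the strong law, with probability tending to one, only times with $|n-H/\lambda|\le\delta H$ can contribute to (A.5). Their total contribution is $O(\delta)+o(1)$. Let $\delta\to0$. ∎

## APPENDIX B. PROOF OF THEOREM 2

The *tilt* of $\mu$ by $t\in\mathbb R^Q$ is $\mu^t=\mu e^t/\langle\mu,e^t\rangle$. Call an input *available* if its log-ratios lie in a fixed open neighborhood of the origin where their density is positive. Every neighborhood of a finite sequence of available inputs has positive probability.

Define two maps of states by
$$\Phi_h:\ \mu_k\mapsto\mu_k\big(1+w_k(h-\langle\mu_k,h\rangle)\big),\qquad \Theta_t:\ \mu_k\mapsto\mu_k^{w_kt}.$$
For small $h$, the available input $L=h+(1-\langle\pi,h\rangle)\mathbf 1$ produces $\Phi_h$ at any state. Up to a multiple of $\mathbf 1$, the map $\Phi_{\delta h}$ tilts branch $k$ by
$$\delta w_kh+\delta^2w_k^2\big(h\langle\mu_k,h\rangle-\tfrac12h^2\big)+O(\delta^3).\tag{B.1}$$
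In particular $(\Phi_{t/N})^N\to\Theta_t$.

Partition the candidates into blocks, and let $B(c)$ be the block containing $c$. Compose the maps $\Theta_{-\delta h}\Phi_{\delta h}$ over the indicators $h$ of the blocks. By (B.1), the result is an Euler step of length $\delta^2$, with error $O(\delta^3)$, for
$$\dot u_{kc}=w_k^2\,\mu_k(B(c)),\qquad\mu_k\propto e^{u_k}.\tag{B.2}$$
Thus the forward flow of (B.2) is also a limit of available steps.

Call a state *locked* if two branches of equal weight coincide and are not point masses.

**Lemma 3.** *From any unlocked state the machine converges to a vertex with positive probability.*

*Proof.* Let $F_k$ be the supports of the branches. Let $\mathcal R$ be the set of unlocked states with these supports which are limits of states reachable by available inputs. By (2.4), available inputs preserve $\mathcal R$. So do $\Theta_t$ and the forward flows (B.2), because they act on branches of equal weight by the same injective map.

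Let $\mathcal A$ consist of the vertices $\mathbf a$ such that, at some state of $\mathcal R$, each $a_k$ is the unique mode of $\mu_k$. A generic $\Theta_t$ shows that $\mathcal A$ is not empty.

Start at such a state and run (B.2) with singleton blocks. Each gap $u_{ka_k}-u_{kc}$, $c\in F_k\setminus\{a_k\}$, has derivative $w_k^2(\mu_{ka_k}-\mu_{kc})$, which stays bounded away from zero. Hence the state tends to $\mathbf a$, and the gap at time $T$ is $(w_k^2+o(1))T$. In particular, the machine enters every neighborhood of every $\mathbf a\in\mathcal A$ with positive probability.

We next establish a rule for moving within $\mathcal A$.

> If $\mathbf a\in\mathcal A$, $a\neq b$, and $J=\{k:a_k=a,\ b\in F_k\}$ is nonempty, then $\mathbf a^{k\to b}\in\mathcal A$ for some $k$ of least weight in $J$.

Run the singleton flow for a long time. Every mode then has mass above $1/2$, and $(u_{ka}-u_{kb})/w_k$ is minimized on $J$ only at least weights. By (2.3), one small generic step makes the minimizer unique, since branches of equal weight in $J$ differ.

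Now run (B.2) with $\{a,b\}$ as the only nonsingleton block. The gaps between $a$ and $b$ are unchanged, while each mode's lead over candidates in other blocks tends to infinity. Finally apply $\Theta_{te_b}$, with $t$ slightly above the minimum. Only the minimizing branch changes its mode. This proves the rule.

Take $\mathbf a\in\mathcal A$ with $V$ largest. Suppose that $\lambda_{ib}(\mathbf a)>0$ for some $b\in F_i$, and put $a=a_i$. The function
$$g(x)=E\log\big[\langle\pi(\mathbf a)+x(e_b-e_a),L\rangle/L_Q\big]\tag{B.3}$$
is concave and satisfies $g(w_i)>g(0)$. Hence $g(w_k)>g(0)$ whenever $w_k\le w_i$. The rule then gives a better vertex in $\mathcal A$, a contradiction. Lemma 1(iii) therefore applies at $\mathbf a$. ∎

*Proof of Theorem 2.* Here all supports are full. Number the branches by decreasing weight, and let $\mathbf b$ be stable. A large tilt gives $(b_1,\dots,b_1)\in\mathcal A$.

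Suppose that $\mathcal A$ contains a relabeling of $(b_1,\dots,b_l,b_l,\dots,b_l)$. If $b_{l+1}\ne b_l$, apply the rule $M-l$ times to move the lightest branches from $b_l$ to $b_{l+1}$. This gives the same statement for $l+1$. By induction $\mathcal A$ contains a relabeling of $\mathbf b$, and Lemma 1 completes the proof. ∎

## APPENDIX C. SEPARATION OF EQUIPROBABLE BRANCHES

We use the notation of Chapter II, Sec. C.

### 1. Passage Near a Vertex

A long stay near a vertex can make $d$ extremely small. The coordinate $\zeta$ preserves the difference between the branches during such a stay.

**Lemma 4.** *For sufficiently small $\epsilon$ and every strictly positive start in $\bar U_{\mathbf a}$,*
$$P(\sigma<\infty,\ Y_\sigma<e^{-t}Y_0)\le Ce^{-\gamma t}\qquad(t\ge0).$$

*Proof.* Assume $v_0\ne0$. If $a_i\ne a_j$, then $Y=1$ before exit, and (2.5) suffices. Let $a_i=a_j=o$. It is enough to prove, uniformly in the start, that
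$$P(Y_n\ge\gamma Y_0\text{ for all }n<\sigma)\ge\gamma.\tag{C.1}$$
Indeed, we may restart at each failure, and by (2.5) each failure costs a bounded factor.

By (2.3) and (A.1), for $c\ne o$,
$$d_c'=D^0_{ic}d_c+O(\kappa^2\phi\|d\|),\qquad\|d'\|\le2\kappa\|d\|,\qquad|\zeta'-\zeta|\le\kappa^2\|d\|.\tag{C.2}$$
Put
$$p=\max_{\lambda_{ic}>0}|d_c|^\theta,\qquad q=\sum_{\lambda_{ic}<0}|d_c|^\theta,\qquad z=\|d\|^\theta,$$
where an empty maximum is zero. Since $d$ has sum zero, $z$ is comparable with $p+q$.

*Step 1. If $p_0>0$ and $q_0\le p_0/8$, then $p_n\ge p_0/8$ for all $n<\sigma$ with probability at least $1/2$.*

Let $G=(q+p_0/8)/p$. When $G<1$ we have $z\le Cp$. Let $c$ attain the maximum defining $p$. On the event $\kappa^3\le\phi^{-1/2}$, the error terms in (C.2) are at most $C\phi^{1/2}D^0_{ic}|d_c|$. The complementary event has probability at most $C\phi^{\theta/2}$. Thus (A.2) and (A.3) give
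$$E\min(G',1)\le G+C\phi^{\theta/2}.$$
By Lemma 1(i), the probability that $G$ reaches one before $\sigma$ is at most $1/4+C\epsilon^{\theta/2}\le1/2$.

*Step 2. There is an $\eta>0$, independent of small $\epsilon$, such that if $\|d_0\|\le\eta|\zeta_0|$, then $|v_n|\ge\gamma|v_0|$ for all $n<\sigma$ with probability at least $1/4$.*

Let $z^*$ be a small multiple of $|\zeta_0|^\theta$, and take $\eta$ small enough that $z_0\le z^*$. Let $\tau$ be the first time that $z>z^*$, or $\sigma$ if this is earlier. From (C.2), (A.2), and Jensen's inequality,
$$Ep'\ge p/\rho-C\epsilon^\theta z,\qquad Eq'\le\rho q+C\epsilon^\theta z.\tag{C.3}$$
Hence $p-q$ has drift at least $\gamma z$. Writing $\Sigma_N=E\sum_{n<\tau\wedge N}z_n$, we obtain
$$\gamma\Sigma_N\le Ez_{\tau\wedge N}+Cz^*.$$
For any $K\ge1$, (C.2) also gives
$$Ez_{\tau\wedge N}\le(2K)^\theta z^*+E[(2\kappa)^\theta;\kappa>K]\,\Sigma_N.$$
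A large $K$ yields $\Sigma_N\le Cz^*$. Consequently
$$E\Big(\sum_{n<\tau}|\zeta_{n+1}-\zeta_n|\Big)^\theta\le Cz^*,\qquad E[q_\tau;\tau<\infty]\le q_0+C\epsilon^\theta z^*.$$

Choose the multiple defining $z^*$ so that the variation of $\zeta$ up to $\tau$ exceeds $|\zeta_0|/2$ with probability at most $1/4$. On the event $\{\tau<\sigma,\ q_\tau>p_\tau/8\}$ we have $q_\tau\ge\gamma z^*$. For small $\eta$ and $\epsilon$, this event also has probability at most $1/4$. Outside these two events, $\zeta$ supplies the lower bound up to $\tau$. If $\tau<\sigma$, Step 1 supplies it afterward with conditional probability at least $1/2$.

*Step 3. Reaching the hypothesis of Step 2.*

Consider (2.3) at the vertex itself, acting on any unit vector $v$. If $\zeta=0$, one generic available input makes it nonzero. The steps $(\Phi_{Te_o/N})^N$ then act, as $N\to\infty$, by $(d,\zeta)\mapsto(e^{-wT}d,\zeta)$. So some finite sequence of available inputs gives $\|d\|<\eta|\zeta|$.

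By continuity and compactness of the unit sphere, for small $\epsilon$ this inequality is reached within a bounded time, with probability bounded below, from every start in $\bar U_{\mathbf a}$. The loss during that time is bounded by (2.5). Together with Step 2 this proves (C.1). ∎

### 2. Invariant Subspaces

Equation (2.6) controls a determinant, while the actual difference is a single vector. The next lemma connects the two. Define
$$Z(\mu)=\big\{\big(\mu(y-\langle\mu,y\rangle),\ y_a-y_b\big):y\in\mathbb R^Q\big\}.$$

**Lemma 5.** *On the states with $\mu_i=\mu_j$, let $\Lambda(\xi)$ be a measurable family of subspaces such that $v_0\in\Lambda(\xi_0)$ implies $v_n\in\Lambda(\xi_n)$ almost surely under (2.3). If $\Lambda(\xi_0)$ contains a vector with $d\ne0$, then for some $n$, with positive probability, $\Lambda(\xi_n)\supset Z(\mu_{i,n})$.*

*Proof.* Start from this vector. Let $\Psi_n$ send $n$ available inputs, taken up to scale, to $(\xi_n,v_n)$. Choose $n$ and a point where the rank is largest over all $n$ and all points. A neighborhood of that point is mapped submersively onto an embedded manifold $\mathcal N$. By (2.4), $d\ne0$ on $\mathcal N$.

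The input $\mathbf 1$ acts as the identity. By maximality, $\Psi_{n+1}$ has the same rank as $\Psi_n$ when the last input is near $\mathbf 1$, and so it has the same local image. Thus $\mathcal N$ is locally invariant under the $\Phi_h$ with $h$ small.

The action on $v$ may be described as follows. Suppose that a map tilts each branch $k$ by a smooth function $g_k(\mu_k)$, with $g_i=g_j$. Let it act on $v$ by
$$d\mapsto\partial_d\big[\mu^{g_i(\mu)}\big],\qquad\zeta\mapsto\zeta+\partial_d(g_{ia}-g_{ib}),\tag{C.4}$$
where $\partial_d$ is the directional derivative at $\mu=\mu_i$. This rule respects composition, and for $\Phi_h$ it agrees with (2.3). By the first-order term of (B.1), the generator of $\Theta_t$ is tangent to $\mathcal N$. Hence small $\Theta_t$ also preserve $\mathcal N$ locally.

Now expand $\Theta_{-t-\delta h}\Phi_{\delta h}\Theta_t$ to order $\delta^2$, and take linear combinations over $h$. For every symmetric matrix $H$ and every small $t$, the infinitesimal action of
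$$g_k(\mu)=w_k^2\big(H\mu^{w_kt}-\tfrac12\operatorname{diag}H\big)\tag{C.5}$$
is tangent to $\mathcal N$.

Fix a point of $\mathcal N$. We claim that there are finitely many small $t_l$ and real numbers $x_l$ with
$$\sum_lx_l\,\mu_k^{w_kt_l}=0\ \text{ for every }k,\qquad\psi:=\sum_lx_l\,\partial_d[\mu^{wt_l}]\ne0.\tag{C.6}$$
Otherwise each coordinate of
$$\partial_d[\mu^{wt}]=\frac{d\,e^{wt}}{\langle\mu,e^{wt}\rangle}-\frac{\mu e^{wt}\langle d,e^{wt}\rangle}{\langle\mu,e^{wt}\rangle^2}\tag{C.7}$$
would be a linear combination of coordinates of the functions $t\mapsto\mu_k^{w_kt}$. This identity would extend meromorphically to $\mathbb C^Q$. The latter functions are bounded for real $t$. They have only simple poles, because the gradients of their denominators never vanish.

If $\mu=e_o$, then (C.7) has an unbounded coordinate $d_ce^{w(t_c-t_o)}$. If $\mu$ is not a point mass, then, since $d$ is not proportional to $\mu$, there is a complex $t$ with $\langle\mu,e^{wt}\rangle=0\ne\langle d,e^{wt}\rangle$. There (C.7) has a double pole. Both cases are impossible, so the claim holds.

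Summing coordinates in (C.6) gives $\sum_lx_l=0$. The corresponding combination of (C.5) therefore vanishes at every branch. By (C.4), its tangent vector has zero state component, and its $v$-component is the element of $Z(\mu_i)$ with $y=w^2H\psi$. As $H$ varies, $y$ takes all values. So the tangent space of $\mathcal N$ contains $\{0\}\times Z(\mu_i)$ everywhere.

Restrict to an open part of $\mathcal N$ on which the projection to $\xi$ has constant rank. Almost every point there satisfies $v\in\Lambda(\xi)$. By Fubini's theorem, almost every fiber lies in the closed subspace $\Lambda(\xi)$, and so does its tangent space, which contains $Z(\mu_i)$. These fibers are reached with positive probability. ∎

## APPENDIX D. PROOF OF THEOREM 1

Fix $\epsilon$ small enough for the preceding lemmas. Call a time $n\ge1$ a *tick* unless $\xi_{n-1}$ and $\xi_n$ lie in the same $U_{\mathbf a}$. Denote the ticks by $\sigma_1<\sigma_2<\cdots$. If there are finitely many, Lemma 1(ii) gives the theorem. Suppose that with positive probability there are infinitely many.

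### 1. A Limiting Measure

Take the disjoint union of the compact sets $\bar U_{\mathbf a}$ and the complement $\mathcal K$ of $\bigcup U_{\mathbf a}$. Each actual state is placed according to the set $U_{\mathbf a}$ or $\mathcal K$ which contains it. From $\mathcal K$ put $\sigma=1$. Define the kernel
$$\Pi f(\xi)=E_\xi[f(\xi_\sigma);\sigma<\infty].$$
Each $\mu'_{ia}$ is identically zero, identically one, or a nonconstant analytic function of $L$. By (A), a step therefore lands on the boundary of a $U_{\mathbf a}$ with probability zero. Hence, if starting points converge and the same inputs are used, their exit times and exit states converge almost surely on the event that the limiting $\sigma$ is finite.

We also use an extended chain for each choice of $(i,j,a,b)$ as in Chapter II, Sec. C. Its state is $(\xi,\hat v,\ell)$, where $\hat v=v/|v|$ and $\ell=|v|$. We compactify by allowing $\ell\in[0,\infty]$, with the transition given by (2.3).

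Apply the strong law for martingale differences to countable dense families of continuous functions of these chains at ticks. Apply it also to the increments of $\log Y$ between ticks, truncated above at each positive integer. These have bounded conditional variances by Lemma 4 and (2.5).

Fix a path with infinitely many ticks on which all these laws hold. Let $\nu_m$ be the empirical distribution of the state at the first $m$ ticks. Pass to a subsequence along which $\nu_m\to\nu$ and the empirical distributions of all the extended chains converge. For continuous $f$,
$$\nu_m(\Pi f)\to\nu(f).\tag{D.1}$$

We shall use Fatou's lemma for weak convergence in the following form. Suppose that $G$ is bounded below and that, for $\nu$-almost every $\xi$, $\liminf G(\xi^*)\ge G_0(\xi)$ as visited states $\xi^*$ tend to $\xi$. Then $\liminf\nu_m(G)\ge\nu(G_0)$. With (D.1), this gives $\nu\Pi\le\nu$.

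### 2. Exclusion of Cycles

Put
$$\omega=\nu-\nu\Pi\ge0,\qquad I(\mathbf a)=\int_{\bar U_{\mathbf a}}P_\xi(\sigma=\infty)\,d\nu.$$
The mass of $\omega$ is $\sum_{\mathbf a}I(\mathbf a)$. We show that it is zero. If not, choose $\mathbf a$ with the largest $V$ subject to $I(\mathbf a)>0$.

Let $\xi\in\bar U_{\mathbf a}$. On $\{\sigma=\infty\}$ the chain from $\xi$ tends to $\mathbf a$. Therefore, with nearly the full probability of this event, a chain from a sufficiently close $\xi^*$ is arbitrarily near $\mathbf a$ at a large fixed time, without having left $U_{\mathbf a}$.

If $\mathbf a$ were stable, Lemma 1(iii) and Fatou's lemma would give $\liminf\nu_m(1-\Pi1)\ge I(\mathbf a)$, contrary to (D.1). Thus $\mathbf a$ is not stable. Visited states are strictly positive, so Lemma 2 gives
$$\liminf_{\xi^*\to\xi}\Pi f(\xi^*)\ge\Pi f(\xi)+\tfrac12P_\xi(\sigma=\infty)$$
for every continuous $f\ge0$ which equals one near $\mathcal E_{\mathbf a}$. Hence $\omega(\mathcal E_{\mathbf a})\ge I(\mathbf a)/2>0$.

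Now $\sum_{m\ge0}\omega\Pi^m\le\nu$. A chain started from $\omega$ therefore has finitely many ticks, and almost surely converges to a vertex $\mathbf b$ with $I(\mathbf b)>0$.

Consider a start in $\mathcal E_{\mathbf a}$, of type $(w,a,b)$. Then $\mathbf b$ is obtained from $\mathbf a$ by moving some number $l$ of branches of weight $w$ from $a$ to $b$. Lemma 1(ii) excludes $l=0$. It also gives $g(lw)>g((l-1)w)$, with $g$ as in (B.3). By concavity, $V(\mathbf b)=g(lw)>g(0)=V(\mathbf a)$. This contradicts the choice of $\mathbf a$.

Consequently $\nu\Pi=\nu$, and a chain started from $\nu$ has infinitely many ticks almost surely. By Lemma 3, $\nu$ is carried by locked states.

### 3. Exclusion of Locked States

Choose $i\ne j$ of equal weight and $a\ne b$ such that
$$\mathcal D=\{\mu_i=\mu_j,\ \mu_{ia}\mu_{ib}>0\}$$
has positive $\nu$-measure. Let $\hat\nu$ be the limiting measure of the corresponding extended chain. It is subinvariant by the argument of Sec. 1. Its marginal is $\nu$, so it loses no mass and is invariant.

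On the support of $\hat\nu$, $\ell=0$ implies $\mu_i=\mu_j$. Conversely, near any point of $\mathcal D$ the ratio $|\zeta|/\|d\|$ is bounded. Above $\mathcal D$ we therefore have $\ell=0$, and the $d$-component of $\hat v$ is nonzero.

Let $\Delta$ be the increment of $\log\min(\ell,1)$ between ticks. It extends continuously to $\log(|v_\sigma|/|v_0|)$ at $\ell=0$, and to zero at $\ell=\infty$. Along our path the partial sums of these increments are bounded above, since $Y\le1$. Their negative parts are uniformly integrable by Lemma 4. The martingale strong law and Fatou's lemma give $\int E\min(\Delta,K)\,d\hat\nu\le0$ for every positive integer $K$. Hence $\int E\Delta\,d\hat\nu\le0$.

On the invariant set $\{0<\ell<\infty\}$, $\Delta$ is the increment of a finite stationary sequence. Its mean is zero, as is seen by truncating that sequence below. Therefore
$$\int_{\ell=0}E\Delta\,d\hat\nu\le0.\tag{D.2}$$

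On $\{\ell=0\}$ the ergodic theorem gives a limit $\chi=\lim m^{-1}\log|v_{\sigma_m}|$, where $v_0=\hat v$. Its integral is the left side of (D.2). As a shift-invariant variable of a stationary Markov chain, $\chi$ is almost surely a function of the initial point. We shall show that $\chi\ge0$ almost everywhere, with strict inequality above $\mathcal D$.

If $d=0$, then $v$ is constant and $\chi=0$. For the other cases, define $\Lambda(\xi)$ to be the set of $v_0$ such that, $P_\xi$-almost surely on the event of infinitely many ticks,
$$\limsup_{m}\frac1m\log|v_{\sigma_m}|\quad\begin{cases}<0&\text{if }\mu_i\text{ is a point mass},\\ \le0&\text{otherwise}.\end{cases}$$
These sets are subspaces. By the Markov property they satisfy the hypothesis of Lemma 5.

*Case 1: $\mu_i$ is a point mass.* If $d\ne0$ and $\chi<0$, Lemma 5 places $Z(\mu_i)$ inside some $\Lambda(\xi_n)$. But $Z(\mu_i)$ contains the vector $(0,1)$, which is fixed by (2.3). This is impossible, so $\chi\ge0$.

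*Case 2: the support $F$ of $\mu_i$ has at least two points.* By (2.6), the logarithm of the determinant accumulated up to $\sigma_m$ is
$$\sum_{c\in F}\log\frac{\mu_{ic,\sigma_m}}{\mu_{ic,0}}+\sum_{n<\sigma_m}\log\sum_{c\in F}\frac{\mu_{ic,n}^2}{\mu_{ic,n+1}}.\tag{D.3}$$
The terms of the second sum are almost surely positive. By the ergodic theorem, that sum divided by $m$ has a positive limit, possibly infinite. By recurrence of the stationary chain, the first sum is bounded below along a subsequence. Thus, for $\nu$-almost every such start, (D.3) divided by $m$ has positive upper limit almost surely.

Suppose that $d\ne0$ and $\chi\le0$. Lemma 5 gives $\Lambda(\xi_n)\supset Z(\mu_{i,n})$ with positive probability. The $d$-components of $Z(\mu_{i,n})$ are all the vectors with sum zero supported in $F$. On this event no vector of a basis grows exponentially in $m$, so the determinant cannot do so either. This is a contradiction, and hence $\chi>0$.

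Since $\nu(\mathcal D)>0$, the integral of $\chi$ is positive, contrary to (D.2). The number of ticks is therefore finite with probability one, which proves Theorem 1. ∎
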